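# A sharp threshold for diffuse heterogeneity in high-dimensional random effects principal fitted components

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient dimension reduction replaces $p$ covariates by $d$ linear combinations that carry all their information about a response. For clustered data, the random effects principal fitted components model of Nghiem and Hui (2024) gives each cluster its own central subspace. This is obtained from a fixed effect central subspace through the exponential map of a Gaussian random effect with covariance $\Sigma$. The available theory concerns consistency with $p$ fixed.

In this article, we find the minimax rate for estimating the fixed effect central subspace when $p$ is large. We assume that $d$ and the number $r$ of basis functions are fixed, that the design, signal and error covariance are well conditioned, and that clusters have at least $3r+1$ observations and effective size $m\le p$. We also assume that the heterogeneity is diffuse, meaning $\|\Sigma\|\le\kappa/p$ for a fixed $\kappa\ge4$. Over the class $\operatorname{tr}\Sigma\le\rho^2$, the required number of clusters has order $p/m$ when $\rho<\pi/2$. When $\rho>\pi/2$, it jumps to $p^3/m^2$ if $d\ge2$ and to $p^4/m^3$ if $d=1$. We determine the whole transition, and one polynomial-time estimator attains it without logarithmic losses. We also show that, for every fixed $p\ge2d+1$, the first-stage estimator of Nghiem and Hui can be inconsistent under the conditions of their consistency theorem.

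## 1 Introduction

Sufficient dimension reduction (SDR; Li, 2018) seeks a few linear combinations of the covariates that can replace them in a regression. Standard approaches include sliced inverse regression (Li, 1991) and principal fitted components (PFC; Cook and Forzani, 2008). For independent observations, the cost of having many covariates is well understood. Under regularity conditions and without sparsity, sliced inverse regression is consistent exactly when the sample size grows faster than $p$ (Lin et al., 2018), and minimax rates are available (Lin et al., 2021).

Much less is known for clustered data. Nghiem and Hui (2024), henceforth NH, proposed the random effects PFC (RPFC) model, in which each cluster's subspace is reached from a common subspace by following a random geodesic on the Grassmann manifold. They estimate the common subspace by a global PFC fit that pools the clusters. Their Theorem 4.1 states that this estimator is consistent for fixed $p$, and its conditions place no restriction on the random effects covariance $\Sigma$. They remark that the cluster subspaces should lie within distance $\pi/2$ of the common one, but the Gaussian random effects that they analyze, fit and simulate are not truncated. It is therefore natural to ask how much heterogeneity any estimator can tolerate, and whether $\pi/2$ has a statistical meaning.

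Related work does not settle this. Tian et al. (2025) obtain minimax rates for regression coefficients when task-specific subspaces lie near a central one, but their deviations are arbitrary rather than random. Chevallier et al. (2022) develop exponential-wrapped distributions on symmetric spaces, and Hundrieser et al. (2024) show that Fréchet means are hard to estimate near distributions whose mean is not unique. Neither treats latent subspaces observed through noise in growing dimension.

In this article, we show that $\pi/2$ is a sharp threshold in a high-dimensional regime. We take $d$ and $r$ fixed, well-conditioned designs and nuisance parameters, effective cluster size $m\le p$, and $\|\Sigma\|\le\kappa/p$; see Conditions C1–C2 below. The difficulty is then governed by an attenuation factor $a\approx\cos\sqrt{\operatorname{tr}\Sigma}$. With $n$ clusters and $p$ large, the minimax squared error over $|a|\ge\alpha$ has order

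$$
\min\left\{1,\ \frac{p}{n\{m\alpha^2+(m/p)^\nu\}}\right\},\qquad \nu=\begin{cases}3,&d=1,\\2,&d\ge2.\end{cases}
$$

For example, take $d=1$, bounded cluster sizes and $\operatorname{tr}\Sigma\le\rho^2$. The required number of clusters has order $p$, $p^3$ or $p^4$ according as $\rho$ is below, equal to or above $\pi/2$. When $a=0$ the pooled fit fails altogether, but the subspace can still be recovered from higher moments of the cluster-specific slopes.

The principle that the first informative moment sets the sample complexity is known from multi-reference alignment (Perry et al., 2019; Bandeira et al., 2020). Two further ingredients are needed here. For the upper bound, we show that the third moment of the random basis has a definite sign on an estimable subspace, which yields a spectral estimator. For the lower bound, moment comparisons such as that of Doss et al. (2023) would lose a factor exponential in $m$. We instead bound the Fisher information for a rotation by applying a Poincaré inequality twice. Klartag and Ordentlich (2024) used the Poincaré constant to bound the information passed by a Gaussian channel, and iterating such inequalities is a known device in concentration of measure (e.g., Adamczak and Wolff, 2015). Fisher information along rotations also underlies the bounds of Wahl (2022) for principal components.

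Section 2 reviews the model and gives the counterexample. Section 3 derives the higher moments and the estimator. Section 4 presents the minimax theory, and Section 5 discusses its scope. All proofs are in the Supplementary Materials at the end of the article.

## 2 Attenuation of random effect central subspaces

For clusters $i=1,\ldots,n$ and measurements $j=1,\ldots,m_i$, the RPFC model is

$$
X_{ij}=\mu_i+\Gamma_iCf_{ij}+\varepsilon_{ij},\qquad \varepsilon_{ij}\sim N_p(0,\Delta),\tag{1}
$$

$$
\Gamma_i=\operatorname{Exp}_{\Gamma_0}(V_i)=\Gamma_0\,g(V_i^\top V_i)+V_i\,s(V_i^\top V_i),\tag{2}
$$

where $g(x)=\cos\sqrt x$ and $s(x)=\sin\sqrt x/\sqrt x$. Here $\Gamma_0$ is $p\times d$ with orthonormal columns, and $C$ is $d\times r$ with rank $d$. The columns of $V_i$ are independent $N_p(0,\Sigma)$ vectors, with $\Sigma\Gamma_0=0$. All random effects and errors are independent. Equation (2) is the basis given in Supplementary Material S1 of NH.

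The vectors $f_{ij}\in\mathbb R^r$ are known functions of the responses. As in NH, we treat them as fixed and center them so that $\sum_jf_{ij}=0$. Put $F_i=\sum_jf_{ij}f_{ij}^\top$.

Write $[A]$ for the column span of $A$, and $\|A\|$ and $\|A\|_F$ for its operator and Frobenius norms. The target is the fixed effect central subspace $[\Theta_0]=\Delta^{-1}[\Gamma_0]$. The loss $L$ between two $d$-dimensional subspaces is the squared Frobenius distance between their projection matrices, so $L\le2d$. We call $\Sigma$ *isotropic* if $\Sigma=\sigma^2K$, where $K=I_p-\Gamma_0\Gamma_0^\top$.

Fix $\kappa\ge4$. Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and the meaning of "$p$ sufficiently large", depend only on $(d,r,\kappa)$. We drop the subscript $i$ for a generic cluster, and define

$$
T_k=\operatorname{tr}(\Sigma^k),\qquad a=a(\Sigma)=d^{-1}E\operatorname{tr}g(V^\top V).
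$$

The singular values of $V$ are the angles through which (2) turns the basis, and $T_1$ is their expected mean square. We call $a$ the *attenuation factor*.

**Lemma 2.1.** *We have $E(\Gamma)=a\Gamma_0$. If $T_1\le\pi^2$, then $a\ge\cos\sqrt{T_1}$. If $\|\Sigma\|\le\kappa/p$, then*

$$
a=g(T_1)+\tfrac12(d+1)g''(T_1)T_2+O(p^{-3/2}).\tag{3}
$$

The global PFC fit is based on the pooled least squares slope

$$
\bar B=\Big(\sum_{i,j}X_{ij}f_{ij}^\top\Big)\Big(\sum_iF_i\Big)^{-1},\tag{4}
$$

whose mean is $a\Gamma_0C$. The proof of Theorem 4.1 of NH writes $E(\Gamma)$ as $\Gamma_0$ times a matrix that is taken to be nonsingular. That matrix is $aI_d$. By Lemma 2.1, the step is valid whenever $\operatorname{tr}\Sigma<\pi^2/4$. It is not valid in general.

**Proposition 2.1.** *Let $p\ge2d+1$. There is a $\sigma>0$ such that $a(\sigma^2K)=0$. Take $\Sigma=\sigma^2K$, $r=d$, $C=I_d$, $\Delta=I_p$ and $\mu_i=0$, and give every cluster the same design, with $F_i$ nonsingular. Then the conditions of Theorem 4.1 of NH hold. However, as $n\to\infty$, the loss of the global PFC estimator of $[\Gamma_0]$ converges in distribution to an almost surely positive limit.*

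For $p=4$ and $d=1$, we have $a(\sigma^2K)=(1-\sigma^2)e^{-\sigma^2/2}$, which vanishes at $\sigma^2=1$. For $p=7$ and $d=1$, the dimensions of simulation model M1 in NH,

$$
a(\sigma^2K)=E\cos(\sigma\chi_6)=1-3\sigma^2+2\sigma^4-\tfrac23\sigma^6+\tfrac17\sigma^8-\cdots.
$$

This vanishes near $\sigma^2=0.45$ and is about $-0.075$ at $\sigma^2=0.5$. The isotropic simulations in the supplement of NH agree with this calculation. At $n=1000$, their reported error rises from $0.14$ at $\sigma^2=0.1$ to $1.57$ at $\sigma^2=0.5$.

## 3 A higher-order moment estimator for the RPFC model

We now ask what information remains when $a$ is small. Call $\Sigma$ *near-critical* if $\|\Sigma\|\le\kappa/p$ and $|a|\le2\kappa p^{-1/2}$. Let $\widetilde\Gamma=\Gamma-a\Gamma_0$. Let $e_1,\ldots,e_{p-d}$ be an orthonormal basis of $[\Gamma_0]^\perp$ with $\Sigma e_j=\lambda_je_j$. When $d=1$, put $e_0=\Gamma_0$.

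**Proposition 3.1.** *Suppose that $\Sigma$ is near-critical and $p$ is sufficiently large. Then $T_1\ge\pi^2/4-O(p^{-1/2})$, and the following hold.*

*(a) If $d\ge2$, there is a scalar $b$ with $-b\asymp1/p$ such that, for every skew-symmetric $d\times d$ matrix $A$,*
$$E(\widetilde\Gamma A\widetilde\Gamma^\top)=b\,\Gamma_0A\Gamma_0^\top.$$

*(b) If $d=1$, then $M=\operatorname{Cov}(\Gamma)=\sum_{j\ge0}\omega_je_je_j^\top$. With $\tau=\operatorname{tr}(M^2)/\operatorname{tr}M$,*
$$
\tau=\frac{T_2}{T_1^2}+O(p^{-2})\asymp\frac1p,\qquad \omega_0=\frac{T_1}2\tau+O(p^{-3/2}),\qquad \omega_j=\frac{\lambda_j}{T_1}+O(p^{-2})\quad(j\ge1).
$$

*(c) If $d=1$, there are a sign $\varsigma$ and a matrix $N=\sum_{j\ge0}\zeta_je_je_j^\top$ such that, for every symmetric $P$,*
$$
E\{(\widetilde\Gamma^\top P\widetilde\Gamma)\widetilde\Gamma\}=\varsigma\{\operatorname{tr}(NP)e_0+2NPe_0\}.
$$
*Here $\zeta_0\asymp p^{-2}$ is positive, and $\zeta_j=\sqrt{T_1}\,\omega_j(\omega_j-\tau)+O(p^{-5/2})$ for $j\ge1$.*

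By part (a), second moments identify $[\Gamma_0]$ when $d\ge2$. When $d=1$ they need not, because $\omega_0$ may coincide with many other eigenvalues. The skewness vector of Móri et al. (1994), which is the case $P=I_p$ of part (c), suffers from cancellation, since $\sum_{j\ge0}\omega_j(\omega_j-\tau)=0$.

The way forward is that $\zeta_j$ changes sign near $\omega_j=\tau$, while $\omega_0$ is at least about $(\pi^2/8)\tau$. Since $8<9<\pi^2$, the eigenvectors of $M$ with eigenvalues above $9\tau/8$ include $e_0$, and they all have $\zeta_j>0$. On their span, no cancellation occurs.

### 3.1 Estimation procedure

Like NH, we consider both an unstructured $\Sigma$ and one known to be isotropic. Define

$$
\nu=\begin{cases}3,&\text{if $d=1$ and $\Sigma$ is unstructured},\\2,&\text{if $d\ge2$, or if $\Sigma$ is restricted to be isotropic.}\end{cases}
$$

Let $m$ be the effective cluster size in Condition C1 below, and put $a_*=m^{-1/2}(m/p)^{\nu/2}$.

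In the first stage, compute $\bar B$ from (4). If $\|\bar B\|_F>a_*$, let $\widehat\Gamma_0$ consist of its leading $d$ left singular vectors. Otherwise, proceed to the second stage.

The second stage starts from three slope estimates per cluster with independent errors, which we obtain by a standard Gaussian splitting device (cf. Rasines and Young, 2023). Let $\mathcal X_i$ have columns $X_{ij}$, let $\mathcal F_i$ have rows $f_{ij}^\top$, and put $U_{i1}=\mathcal F_iF_i^{-1/2}$. Choose $m_i\times r$ matrices $U_{i2}$ and $U_{i3}$ so that all $3r$ columns are orthonormal and orthogonal to the vector of ones. Let $(o_{lk})$ be a $3\times3$ orthogonal matrix with $o_{l1}=1/\sqrt3$ for every $l$. With $n_0=\lfloor n/9\rfloor$, define for $l=1,2,3$ and $t=1,\ldots,3n_0$

$$
B_i^{(l)}=\sqrt3\,\mathcal X_i\Big(\sum_{k=1}^3o_{lk}U_{ik}\Big)F_i^{-1/2},\qquad D_t^{(l)}=2B_{3t}^{(l)}-B_{3t-1}^{(l)}-B_{3t-2}^{(l)}.
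$$

There are three cases.

- **$d\ge2$.** For $1\le k<l\le r$, let $A_{kl}=u_ku_l^\top-u_lu_k^\top$, where the $u_k$ are coordinate vectors. Place the matrices $n_0^{-1}\sum_{t\le n_0}D_t^{(1)}A_{kl}D_t^{(2)\top}$ side by side to form $\widehat S$. Let $\widehat\Gamma_0$ consist of its leading $d$ left singular vectors.

- **$d=1$, isotropic $\Sigma$.** Let $\widehat M$ be the symmetric part of $n_0^{-1}\sum_{t\le n_0}D_t^{(1)}D_t^{(2)\top}$, and let $\widehat\Gamma_0$ be its leading eigenvector.

- **$d=1$, unstructured $\Sigma$.** Let $\widehat P$ project onto the eigenvectors of the same $\widehat M$ whose eigenvalues exceed $\frac98\operatorname{tr}(\widehat M^2)/\operatorname{tr}\widehat M$. Put $Q_t=\operatorname{tr}(D_t^{(2)\top}\widehat PD_t^{(3)})$. Let $\widehat\Gamma_0$ be the leading left singular vector of
$$
\widehat S=\frac1{n_0}\sum_{t=n_0+1}^{2n_0}(Q_t-Q_{t+n_0})\,\widehat PD_t^{(1)}.
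$$

Finally, let $\widehat\Delta$ be the pooled residual covariance from the within-cluster least squares fits, with divisor $\sum_i(m_i-r-1)$. Set $[\widehat\Theta_0]=\widehat\Delta^{-1}[\widehat\Gamma_0]$. Any quantity that is undefined may be chosen arbitrarily. The procedure needs only least squares and spectral decompositions, and it uses neither $\kappa$ nor $a$.

## 4 Minimax theory for the RPFC model

We allow $n$, $m$ and $p$ to vary, subject to two conditions.

**Condition C1.** For a known $m\in[1,p]$, every cluster has $m_i\ge\max(m,3r+1)$, and the eigenvalues of $F_i$ lie in $[m/\kappa,\kappa m]$.

**Condition C2.** The $d$ singular values of $C$ and the eigenvalues of $\Delta$ lie in $[1/\kappa,\kappa]$, and $\|\Sigma\|\le\kappa/p$.

Condition C1 says that each cluster is worth about $m$ observations. Bounded cluster sizes correspond to bounded $m$. The bound on $\Sigma$ in Condition C2 says that no single direction carries much of the heterogeneity. It holds, for a suitable $\kappa$, whenever $\Sigma$ has bounded trace and bounded condition number on $[\Gamma_0]^\perp$. The intercepts $\mu_i$ are unrestricted. Define

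$$
\mathcal I(a)=ma^2+(m/p)^\nu.
$$

**Theorem 4.1.** *Assume Conditions C1–C2, and let $p$ be sufficiently large. For every $n\ge1$, the estimator of Section 3.1 satisfies*

$$
E\,L([\widehat\Theta_0],[\Theta_0])\lesssim\min\Big\{1,\frac p{n\,\mathcal I(a)}\Big\}.
$$

*The same bound holds for $E\,L([\widehat\Gamma_0],[\Gamma_0])$.*

The matching lower bound rests on the next lemma, whose constants do not depend on the dimension. A random vector $\xi$ has *Poincaré constant at most $\ell$* if $\operatorname{Var}u(\xi)\le\ell E\|\nabla u(\xi)\|^2$ for all smooth $u$.

**Lemma 4.1.** *Let $\xi$ be a bounded random vector with mean $\mu$, covariance $M$ and Poincaré constant at most $\ell$. Let $Y=\sqrt m\,\xi+Z$, where $m>0$ and $Z$ is an independent standard Gaussian vector. For a skew-symmetric matrix $R$, the Fisher information $\mathcal J$ about $t$ in $e^{tR}Y$ does not depend on $t$, and*

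$$
\sqrt{\mathcal J}\le\sqrt m\,\|R\mu\|+\frac m{\sqrt2}\|RM-MR\|_F+\sqrt6\,(m\ell)^{3/2}\|R\|_F.
$$

For a given design and a restriction on $\Sigma$, let $\mathcal R(\cdot)$ be the minimax expected loss for $[\Theta_0]$. The supremum runs over all parameters satisfying Condition C2 and that restriction. In the isotropic setting, it runs over isotropic $\Sigma$ only.

**Theorem 4.2.** *Assume Condition C1, and let $p$ be sufficiently large. For every $n\ge1$ and $\alpha\in[0,1]$,*

$$
\mathcal R(|a|\ge\alpha)\asymp\min\Big\{1,\frac p{n\,\mathcal I(\alpha)}\Big\}.
$$

*The lower bound holds even if the $\mu_i$, $C$, $\Delta$ and the eigenvalues of $\Sigma$ are known.*

The proof of Theorem 4.1 shows that the pooled slope alone has risk $O\{p/(nma^2)\}$ for $[\Gamma_0]$. Pooling is therefore rate optimal as long as $\alpha\ge a_*$. Below that level, the minimax risk stops deteriorating, because second or third moments take over. Restating the result in terms of total heterogeneity gives the threshold.

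**Corollary 4.1.** *Fix $\rho>0$, and let all constants depend on $\rho$ as well. Assume Condition C1, and let $p$ be sufficiently large. Then $\mathcal R(\operatorname{tr}\Sigma\le\rho^2)\asymp\min(1,n_*/n)$, where $n_*$ is as follows.*

| | $\rho<\pi/2$ | $\rho=\pi/2$ | $\rho>\pi/2$ |
|---|---|---|---|
| $d=1$, unstructured $\Sigma$ | $p/m$ | $\min(p^3/m,\ p^4/m^3)$ | $p^4/m^3$ |
| $d\ge2$, or isotropic $\Sigma$ | $p/m$ | $p^3/m^2$ | $p^3/m^2$ |

*In particular, uniformly consistent estimation over this class is possible if and only if $n/n_*\to\infty$.*

Below the threshold, the rate $p/(nm)$ is the same as with no random effects, and only the total sample size matters. Above it, enlarging the clusters is much more valuable in the worst case than adding new ones. A one-dimensional reduction is then harder to estimate than a two-dimensional one, by a factor $p/m$. When $d=1$, the same factor is the price of leaving $\Sigma$ unstructured.

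## 5 Discussion

This article determines how far consistency results for the fixed effect central subspace can be extended in high dimensions, under Conditions C1–C2. The constant $\pi/2$, which appears in NH as a geometric consideration, is exactly where the minimax rate changes. The hard instances are those with $\sqrt{\operatorname{tr}\Sigma}$ close to an odd multiple of $\pi/2$. Away from these values, Theorem 4.1 gives the rate $p/(nm)$ automatically. In practice, a small pooled slope should not be read as evidence that no common subspace exists.

Several questions remain open. Our lower bounds persist in any larger class, but we have not shown that $p^4/m^3$ clusters suffice when $\Sigma$ has bounded trace and a few large eigenvalues. We also do not treat $m>p$ or growing $d$. Finally, the analysis of the second stage uses Gaussian random effects and requires $p$ to exceed a constant that we have not computed, so its performance for moderate $p$ would need numerical study.

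## References

Adamczak, R. and P. Wolff (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probability Theory and Related Fields* 162, 531–586.

Bandeira, A. S., J. Niles-Weed, and P. Rigollet (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning* 2, 25–75.

Chevallier, E., D. Li, Y. Lu, and D. B. Dunson (2022). Exponential-wrapped distributions on symmetric spaces. *SIAM Journal on Mathematics of Data Science* 4. arXiv:2009.01983.

Cook, R. D. and L. Forzani (2008). Principal fitted components for dimension reduction in regression. *Statistical Science* 23, 485–501.

Doss, N., Y. Wu, P. Yang, and H. H. Zhou (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics* 51, 62–95.

Hundrieser, S., B. Eltzner, and S. F. Huckemann (2024). A lower bound for estimating Fréchet means. arXiv:2402.12290.

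Klartag, B. and O. Ordentlich (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.

Li, B. (2018). *Sufficient Dimension Reduction: Methods and Applications with R*. CRC Press.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* 86, 316–327.

Lin, Q., X. Li, D. Huang, and J. S. Liu (2021). On the optimality of sliced inverse regression in high dimensions. *Annals of Statistics* 49, 1–20.

Lin, Q., Z. Zhao, and J. S. Liu (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Annals of Statistics* 46, 580–610.

Móri, T. F., V. K. Rohatgi, and G. J. Székely (1994). On multivariate skewness and kurtosis. *Theory of Probability and Its Applications* 38, 547–551.

Nghiem, L. H. and F. K. C. Hui (2024). Random effects model-based sufficient dimension reduction for independent clustered data. arXiv:2410.09712.

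Perry, A., J. Weed, A. S. Bandeira, P. Rigollet, and A. Singer (2019). The sample complexity of multireference alignment. *SIAM Journal on Mathematics of Data Science* 1, 497–517.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241. Springer.

Rasines, D. G. and G. A. Young (2023). Splitting strategies for post-selection inference. *Biometrika* 110, 597–614.

Tian, Y., Y. Gu, and Y. Feng (2025). Learning from similar linear representations: adaptivity, minimaxity, and robustness. *Journal of Machine Learning Research* 26. arXiv:2303.17765.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 58. arXiv:2005.06869.

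---

# Supplementary Materials

## S1 Background on concentration and perturbation

**Gaussian inequalities.** For a smooth function $F$ of a standard Gaussian vector and $k\ge2$,

$$
\|F-EF\|_{L^k}\le c_k\big\|\,\|\nabla F\|\,\big\|_{L^k},\qquad c_2=1,\quad c_k=O(\sqrt k).\tag{S1}
$$

This is the Gaussian Poincaré inequality and its $L^k$ version (Pisier, 1986). In particular, a centered Lipschitz function has sub-Gaussian norm at most a constant times its Lipschitz constant.

**The exponential map.** Put $\Omega_V=V\Gamma_0^\top-\Gamma_0V^\top$. Since $\Omega_V\Gamma_0=V$ and $\Omega_VV=-\Gamma_0V^\top V$, equation (2) reads $\Gamma=e^{\Omega_V}\Gamma_0$. Skew-symmetric matrices satisfy $\|e^\Omega-e^{\Omega'}\|_F\le\|\Omega-\Omega'\|_F$, and $\|\Omega_V\|_F=\sqrt2\|V\|_F$. Writing $V=\Sigma^{1/2}Z$ shows that $\Gamma$ is a $\sqrt{2\|\Sigma\|}$-Lipschitz function of a standard Gaussian matrix. Under Condition C2, its Poincaré constant is therefore at most $2\kappa/p$.

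**Sample cross-products.** Let $(x_t,x_t')$, $t=1,\ldots,k$, be independent pairs of random vectors in $\mathbb R^p$ with sub-Gaussian norms at most $\theta$. Then

$$
E\Big\|\frac1k\sum_t\big(x_tx_t'^\top-Ex_tx_t'^\top\big)\Big\|^2\lesssim\theta^4\Big(\frac pk+\frac{p^2}{k^2}\Big).\tag{S2}
$$

This follows from Bernstein's inequality for the variables $(u^\top x_t)(v^\top x_t')$ and a union bound over two $1/4$-nets of the sphere (Vershynin, 2018, Sections 2.8 and 4.4).

**Singular subspaces.** Let $A$ have rank $d$ and smallest nonzero singular value $\sigma_d(A)$. If $\widehat{\mathcal S}$ is spanned by the leading $d$ left singular vectors of $\widehat A$, then

$$
L(\widehat{\mathcal S},[A])\le8d\,\|\widehat A-A\|^2/\sigma_d(A)^2.\tag{S3}
$$

Indeed, let $\widehat\Pi$ and $\Pi$ be the two projections. Then $L=2\|(I-\widehat\Pi)\Pi\|_F^2$, and
$$\sigma_d(A)\|(I-\widehat\Pi)\Pi\|\le\|(I-\widehat\Pi)A\|\le\sigma_{d+1}(\widehat A)+\|\widehat A-A\|\le2\|\widehat A-A\|.$$

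## S2 Proofs

Put $W=V^\top V$, $H=W-T_1I_d$ and $h=s^2$. Every derivative of $g$ and $h$ is bounded on $[0,\infty)$, and

$$
4xg'^2=1-g^2,\qquad 4xg''+2g'+g=0,\qquad h=(1-g^2)/x.\tag{S4}
$$

If $\|\Sigma\|\le\kappa/p$, then $T_k\le\kappa^kp^{1-k}$. The entries of $H$ are centered Gaussian quadratic forms, with variance $2T_2$ on the diagonal and $T_2$ off it. By equivalence of moments for such forms, $E\|H\|_F^k=O(p^{-k/2})$ for each fixed $k$.

### S2.1 Proof of Lemma 2.1

The second term of (2) is odd in $V$ and has mean zero. The law of $W$ is invariant under orthogonal conjugation, so $Eg(W)=aI_d$. This gives the first claim.

For $0<t\le\pi$, we have $g''(t^2)=(\sin t-t\cos t)/(4t^3)>0$. Thus $g$ is convex and decreasing on $[0,\pi^2]$. Its tangent line at $T_1\le\pi^2$ lies below $g$ on that interval, and is at most $g(\pi^2)=-1$ beyond it. The tangent line therefore lies below $g$ on all of $[0,\infty)$. Applying this to the eigenvalues of $W$, and using $E\operatorname{tr}W=dT_1$, gives $a\ge g(T_1)$.

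Finally, Taylor's theorem applied to the eigenvalues of $W$ gives

$$
g(W)=g(T_1)I_d+g'(T_1)H+\tfrac12g''(T_1)H^2+O(\|H\|^3).\tag{S5}
$$

Since $E\operatorname{tr}H^2=d(d+1)T_2$, equation (3) follows. ∎

### S2.2 Proof of Proposition 2.1

Let $Z$ be a $(p-d)\times d$ standard Gaussian matrix, and let $z$ be one of its singular values, chosen uniformly. Then $a(\sigma^2K)=E\cos(\sigma z)$. Each diagonal entry of $(Z^\top Z)^{-1}$ is the reciprocal of a $\chi^2_{p-2d+1}$ variable, and $1/z$ is at most the sum of their square roots. As $p-2d+1\ge2$, we get $E(1/z)<\infty$. Dominated convergence, with bound $1/(2z)$, now gives

$$
\int_0^\infty e^{-\epsilon\sigma}a(\sigma^2K)\,d\sigma=E\frac\epsilon{\epsilon^2+z^2}\longrightarrow0\qquad(\epsilon\downarrow0).
$$

The function $\sigma\mapsto a(\sigma^2K)$ is continuous and equals one at zero. It therefore cannot be nonnegative everywhere, and so it has a zero.

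The conditions of NH require the sample second moment matrices of the $f_{ij}$ and of the $X_{ij}$ to have positive definite limits. The first matrix equals $F_1/m_1$. The second converges, by the law of large numbers, to a matrix bounded below by $I_p$.

Since $r=d$, the rank constraint in the global PFC fit is inactive, and the estimator is $[\bar B]$. The matrix $\bar B$ is an average of $n$ independent, identically distributed cluster slopes. These have mean zero, and the Gaussian errors make their covariance nonsingular. Hence $\sqrt n\bar B$ converges to a nondegenerate Gaussian matrix. Almost surely, that matrix has rank $d$ and a span different from $[\Gamma_0]$. The continuous mapping theorem completes the proof. ∎

### S2.3 Proof of Proposition 3.1

By (3), $g(T_1)=O(p^{-1/2})$. The first zero of $g$ is the simple zero $\pi^2/4$, so $\pi^2/4-O(p^{-1/2})\le T_1\le\kappa$. Also $T_2\ge T_1^2/p$, so $T_2\asymp1/p$. In this proof, functions without an argument are evaluated at $T_1$. From (S4),

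$$
\begin{aligned}
g'^2&=\frac1{4T_1}+O(p^{-1}),&g''&=-\frac{g'}{2T_1}+O(p^{-1/2}),\\
h&=\frac1{T_1}+O(p^{-1}),&h'&=-\frac1{T_1^2}+O(p^{-1/2}).
\end{aligned}\tag{S6}
$$

For $j\ge1$, the reflection $I_p-2e_je_j^\top$ preserves the law of $V$ and fixes $\Gamma_0$. It therefore preserves the law of $\widetilde\Gamma$.

*Part (a).* The skew-symmetric matrix $E(\widetilde\Gamma A\widetilde\Gamma^\top)$ commutes with these reflections. Each $e_j$ is thus an eigenvector, necessarily with eigenvalue zero. So the matrix equals $\Gamma_0E(GAG)\Gamma_0^\top$, where $G=g(W)-aI_d$.

For $A=u_1u_2^\top-u_2u_1^\top$, the $(k,l)$ entry of $GAG$ is $G_{k1}G_{2l}-G_{k2}G_{1l}$. The law of $G$ is invariant under conjugation by sign matrices, so this entry has mean zero unless $\{k,l\}=\{1,2\}$. Permutation invariance and linearity then give $E(GAG)=bA$ for all skew-symmetric $A$, where $b=E(G_{11}G_{22}-G_{12}^2)$.

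By (S5), $G-g'H$ has $L^2$ norm $O(p^{-1})$. Since $H_{11}$ and $H_{22}$ are independent,
$$b=-g'^2T_2+O(p^{-3/2}),$$
and so $-b\asymp1/p$.

*Part (b).* Put $x_j=e_j^\top\widetilde\Gamma$. Then $x_0=g(W)-a$, and $x_j=(e_j^\top V)s(W)$ for $j\ge1$. The reflections show that $M$ is diagonal in this basis, with $\omega_j=Ex_j^2$.

Multiplying the $\chi_1^2$ density by its argument gives the $\chi_3^2$ density. Hence, for bounded $\varphi$,

$$
E\{(e_j^\top V)^2\varphi(W)\}=\lambda_jE\varphi(W+\lambda_j\chi_2^2),
$$

with $\chi_2^2$ independent of $W$. If $\varphi$ has three bounded derivatives, Taylor's theorem gives

$$
E\{(e_j^\top V)^2\varphi(W)\}=\lambda_j\{\varphi+2\lambda_j\varphi'+T_2\varphi''+O(p^{-3/2})\}.\tag{S7}
$$

Taking $\varphi=h$ yields $\omega_j=\lambda_j/T_1+O(p^{-2})$ for $j\ge1$. By (S5) and (S6),
$$\omega_0=2T_2g'^2+O(p^{-3/2})=T_2/(2T_1)+O(p^{-3/2}).$$
Finally, $\operatorname{tr}M=1-a^2=1+O(p^{-1})$ and $\operatorname{tr}(M^2)=T_2/T_1^2+O(p^{-2})$. These imply the remaining claims.

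*Part (c).* By the reflections, the only third moments that can be nonzero are $Ex_0^3$ and $Ex_0x_j^2$ for $j\ge1$. Set
$$\varsigma=\operatorname{sign}g',\qquad\zeta_0=\varsigma Ex_0^3/3,\qquad\zeta_j=\varsigma Ex_0x_j^2.$$
The displayed identity in (c) follows by comparing coordinates.

Apply (S7) with $\varphi(x)=\{g(x)-a\}h(x)$. By (3),

$$
\varphi=-g''hT_2+O(p^{-3/2}),\qquad\varphi'=g'h+O(p^{-1}),\qquad\varphi''=g''h+2g'h'+O(p^{-1}).
$$

The terms in $g''$ cancel. Using (S6) and part (b), we obtain

$$
Ex_0x_j^2=2g'\lambda_j(\lambda_jh+T_2h')+O(p^{-5/2})=2g'T_1\,\omega_j(\omega_j-\tau)+O(p^{-5/2}).
$$

Since $2|g'|T_1=\sqrt{T_1}+O(p^{-1})$, this is the formula for $\zeta_j$.

Next, $x_0=g'H+\frac12g''(H^2-2T_2)$ up to a remainder with $L^3$ norm $O(p^{-3/2})$. We have $EH^2=2T_2$, $EH^3=8T_3$ and $EH^4=12T_2^2+48T_4$. Therefore

$$
Ex_0^3=8g'^3T_3+12g'^2g''T_2^2+O(p^{-5/2})=g'^3\Big(8T_3-\frac{6T_2^2}{T_1}\Big)+O(p^{-5/2}).
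$$

By the Cauchy–Schwarz inequality, $T_1T_3\ge T_2^2$. The last bracket thus lies between $2T_2^2/T_1$ and $8T_3$, and so $\zeta_0\asymp p^{-2}$. ∎

### S2.4 Proof of Theorem 4.1

**Step 1: the first stage.** With $F=\sum_iF_i$ and a standard Gaussian matrix $Z$,

$$
\bar B-a\Gamma_0C=\sum_i\widetilde\Gamma_iCF_iF^{-1}+\Delta^{1/2}ZF^{-1/2}.
$$

Let $\mathcal E$ be the Frobenius norm of this matrix. The terms are independent and centered, so

$$
E\mathcal E^2\lesssim\frac1n+\frac p{nm}\lesssim\frac p{nm}.\tag{S8}
$$

By (S3), when $a\ne0$ the first-stage subspace has loss $\lesssim\mathcal E^2/a^2$.

**Step 2: the second stage.** Suppose that $\Sigma$ is near-critical, and put $\delta^2=p^{\nu+1}/(nm^\nu)$. We show that the second-stage subspace, computed whether or not it is selected, has expected loss $\lesssim\delta^2$. We may assume $\delta\le1$, so that $n\ge p$ and $n_0\asymp n$.

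By construction, $B_i^{(l)}=\Gamma_iC+\sqrt3\Delta^{1/2}Z_i^{(l)}F_i^{-1/2}$, where the $Z_i^{(l)}$ are independent standard Gaussian matrices. Thus $D_t^{(l)}$ equals $\Xi_tC$ plus a centered error, where
$$\Xi_t=2\widetilde\Gamma_{3t}-\widetilde\Gamma_{3t-1}-\widetilde\Gamma_{3t-2}.$$
These errors are independent of each other and of the $\Xi_t$. Since $4+1+1=8-1-1=6$, the second and third moments of $\Xi_t$ are six times those of $\widetilde\Gamma$.

By Section S1 and $m\le p$, the triple $(D_t^{(1)},D_t^{(2)},D_t^{(3)})$ is a centered $O(m^{-1/2})$-Lipschitz function of a standard Gaussian vector. In particular, its columns have sub-Gaussian norm $O(m^{-1/2})$.

*The case $d\ge2$.* By Proposition 3.1(a), the blocks of $E\widehat S$ are $6b\Gamma_0CA_{kl}C^\top\Gamma_0^\top$. For symmetric $Q$, we have $\sum_{k<l}A_{kl}QA_{kl}^\top=\operatorname{tr}(Q)I_r-Q$. It follows that

$$
(E\widehat S)(E\widehat S)^\top=36b^2\,\Gamma_0\{\operatorname{tr}(CC^\top)CC^\top-(CC^\top)^2\}\Gamma_0^\top.
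$$

As $d\ge2$, the matrix in braces has eigenvalues at least $\kappa^{-4}$. So $[E\widehat S]=[\Gamma_0]$ and $\sigma_d(E\widehat S)\gtrsim1/p$. By (S2), $E\|\widehat S-E\widehat S\|^2\lesssim p/(nm^2)$. Now (S3) gives the claim.

*The case $d=1$: the estimated eigenspace.* Divide $\widehat M$ by $6\|C\|^2$. This changes neither its eigenvectors nor $\widehat P$, and it makes $E\widehat M=M$. Put $\eta=p\|\widehat M-M\|$. By (S2),
$$E\eta^2\lesssim p^3/(nm^2)\le\delta^2.$$
For a small constant $\eta_0$, the event $\eta>\eta_0$ has probability $\lesssim\delta^2$. It is therefore enough to work on $\eta\le\eta_0$.

On this event, $|\operatorname{tr}\widehat M-\operatorname{tr}M|\le\eta$ and $|\operatorname{tr}(\widehat M^2)-\operatorname{tr}(M^2)|\lesssim\eta/p$. Take $\eta_0$ small enough that the cutoff defining $\widehat P$ lies in $[1.12\tau,1.13\tau]$ and $\|\widehat M-M\|\le0.02\tau$. Since $\pi^2/8>1.2$, Proposition 3.1(b) gives $\omega_0\ge1.2\tau$ for large $p$. Consequently,

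$$
\|(I-\widehat P)e_0\|\le\frac{\|(\widehat M-\omega_0I)e_0\|}{\omega_0-1.13\tau}\lesssim\eta,\tag{S9}
$$

$$
v^\top Mv\ge1.1\tau\quad\text{for every unit vector }v\in[\widehat P].\tag{S10}
$$

If $\Sigma$ is isotropic, then $\omega_j=\tau+O(p^{-2})$ for $j\ge1$. All eigenvalues of $\widehat M$ except the largest are then below $1.13\tau$. So (S9) holds for the projection onto the leading eigenvector, whose loss is $\lesssim\eta^2$. This settles the isotropic case.

*The case $d=1$: the signal.* Condition on the triples $t\le n_0$, and let $q=\operatorname{rank}\widehat P$. For small $\eta_0$, (S9) gives $q\ge1$. Choose an orthonormal basis $v_1,\ldots,v_q$ of $[\widehat P]$ with $v_1=\widehat Pe_0/\|\widehat Pe_0\|$. Then $v_2,\ldots,v_q$ are orthogonal to $e_0$.

Proposition 3.1(c) gives $\|N\|\lesssim p^{-2}$. By (S9), after reducing $\eta_0$ if necessary,
$$v_1^\top Nv_1\ge\zeta_0-O(\eta p^{-2})\gtrsim p^{-2}.$$
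For $v=v_j$ with $j\ge2$, use (S10) and $v^\top M^2v\ge(v^\top Mv)^2$ to get

$$
v^\top Nv=\sqrt{T_1}\,(v^\top M^2v-\tau v^\top Mv)+O(p^{-5/2})\ge0.11\tau^2-O(p^{-5/2})\gtrsim p^{-2}.
$$

Hence $\operatorname{tr}(N\widehat P)\asymp q/p^2$.

Since $D_t^{(1)}$ is centered and independent of $Q_{t+n_0}$, the conditional mean of $\widehat S$ is

$$
6\varsigma\|C\|^2\,\widehat P\{\operatorname{tr}(N\widehat P)e_0+2N\widehat Pe_0\}C.
$$

By (S9), this is within $O(\eta q/p^2)$ of

$$
S_0=6\varsigma\|C\|^2\{\operatorname{tr}(N\widehat P)+2\zeta_0\}\,e_0C.
$$

The matrix $S_0$ has span $[\Gamma_0]$ and norm of order $q/p^2$.

*The case $d=1$: the noise.* Keep the same conditioning, and let $t>n_0$. Summing over $qr$ sub-Gaussian coordinates shows that $\|\widehat PD_t^{(l)}\|_F$ has $L^4$ norm $\lesssim\sqrt{q/m}$. The gradient of $Q_t$ with respect to the underlying Gaussian vector has norm
$$\lesssim m^{-1/2}\big(\|\widehat PD_t^{(2)}\|_F+\|\widehat PD_t^{(3)}\|_F\big).$$
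By (S1), $\|Q_t-EQ_t\|_{L^4}\lesssim\sqrt q/m$.

The mean $EQ_t=6\|C\|^2\operatorname{tr}(M\widehat P)$ does not depend on $t$, so the same bound holds for $Q_t-Q_{t+n_0}$. The summands of $\widehat S$ are conditionally independent. By the Cauchy–Schwarz inequality, its total conditional variance is

$$
\lesssim\frac1n\cdot\frac q{m^2}\cdot\frac qm=\delta^2\frac{q^2}{p^4}.
$$

Applying (S3) to $\widehat S$ and $S_0$ bounds the conditional expected loss by a constant times $\eta^2+\delta^2$. Taking expectations completes Step 2.

**Step 3: selection.** Put $w=|a|\,\|C\|_F$, so that $w\asymp|a|$ and $\big|\|\bar B\|_F-w\big|\le\mathcal E$. Note that $\mathcal I(a)=m(a^2+a_*^2)$.

Suppose that $w\ge2a_*$. The second stage is used only if $\mathcal E\ge w/2$. Whichever stage is used, the loss is $\lesssim\mathcal E^2/a^2$, and (S8) gives the result.

Suppose that $w<2a_*$. Since $a_*\le p^{-1/2}$, the matrix $\Sigma$ is near-critical. If the first stage is used, then $\mathcal E\ge a_*/2$ or $w\ge a_*/2$. In either case the loss is $\lesssim\mathcal E^2/a_*^2$. Adding the bound from Step 2, the expected loss is $\lesssim p/(nma_*^2)$. This proves the theorem for $[\Gamma_0]$.

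**Step 4: the error covariance.** Since $\mathcal I(a)\le2m$, we may assume $nm\ge p$. The scaled Wishart matrix $\widehat\Delta$ has at least $nm/2$ degrees of freedom, so (S2) gives $E\|\widehat\Delta-\Delta\|^2\lesssim p/(nm)$.

Rotate the basis $\widehat\Gamma_0$ so that $\|\widehat\Gamma_0-\Gamma_0\|_F^2\le L([\widehat\Gamma_0],[\Gamma_0])$. On the event $\|\widehat\Delta-\Delta\|\le1/(2\kappa)$, apply (S3) to $\widehat\Delta^{-1}\widehat\Gamma_0$ and $\Delta^{-1}\Gamma_0$. This gives

$$
L([\widehat\Theta_0],[\Theta_0])\lesssim L([\widehat\Gamma_0],[\Gamma_0])+\|\widehat\Delta-\Delta\|^2.
$$

Off that event, the same inequality holds because $L\le2d$. Taking expectations finishes the proof. ∎

### S2.5 Proof of Lemma 4.1

Let $\psi$ be the density of $Y$. The density of $e^{tR}Y$ is $\psi(e^{-tR}y)$, and a change of variables shows that $\mathcal J$ does not depend on $t$. The score at $t=0$ is

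$$
\phi(y)=-\langle Ry,\nabla\log\psi(y)\rangle=-\sqrt m\,\langle Ry,E(\xi\mid Y=y)\rangle.
$$

It grows at most linearly, so $\mathcal J=E\phi(Y)^2$ is finite. Gaussian tails justify the differentiations below.

Define the smooth function $u(x)=E\phi(\sqrt m\,x+Z)$. Since $e^{tR}Y$ has the law of $\sqrt m\,e^{tR}\xi+Z$,

$$
\mathcal J=\frac d{dt}E\phi(e^{tR}Y)\Big|_{t=0}=E\langle R\xi,\nabla u(\xi)\rangle.\tag{S11}
$$

Parseval's identity for the Hermite expansion of $z\mapsto\phi(\sqrt m\,x+z)$ reads

$$
E\phi(\sqrt m\,x+Z)^2=\sum_{k\ge0}\frac{\|\nabla^ku(x)\|_F^2}{k!\,m^k}.
$$

Averaging over $x=\xi$ gives

$$
E\|\nabla^ku(\xi)\|_F^2\le k!\,m^k\mathcal J.\tag{S12}
$$

Put $b_1=E\nabla u(\xi)$, $b_2=E\nabla^2u(\xi)$ and $w(x)=\nabla u(x)-b_1-b_2(x-\mu)$. Both $w(\xi)$ and $\nabla w(\xi)$ have mean zero. Applying the Poincaré inequality entrywise twice, we obtain

$$
E\|w(\xi)\|^2\le\ell^2E\|\nabla^3u(\xi)\|_F^2\le6\ell^2m^3\mathcal J.
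$$

Because $b_2$ is symmetric, (S11) becomes

$$
\mathcal J=\langle R\mu,b_1\rangle+\tfrac12\operatorname{tr}\{b_2(RM-MR)\}+E\langle R(\xi-\mu),w(\xi)\rangle.
$$

By (S12), $\|b_1\|^2\le m\mathcal J$ and $\|b_2\|_F^2\le2m^2\mathcal J$. The Poincaré inequality for linear functions gives $\|M\|\le\ell$, and hence $E\|R(\xi-\mu)\|^2\le\ell\|R\|_F^2$. Apply the Cauchy–Schwarz inequality to each of the three terms. Dividing by $\sqrt{\mathcal J}$ proves the lemma, the case $\mathcal J=0$ being trivial. ∎

### S2.6 Proof of Theorem 4.2

The upper bound follows from Theorem 4.1. For the lower bound, set $\mu_i=0$, $\Delta=I_p$ and $C=(I_d,0)$, so that $[\Theta_0]=[\Gamma_0]$.

**Step 1: a more informative experiment.** Let $\bar m=\kappa m$, and suppose that we observe $Y_i=\sqrt{\bar m}\,\Gamma_i+Z_i$, with $Z_i$ standard Gaussian. By Condition C1, $\|\mathcal F_iC^\top\|^2\le\bar m$. For an independent standard Gaussian matrix $Z_i'$, the matrix

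$$
\bar m^{-1/2}Y_iC\mathcal F_i^\top+Z_i'\big(I_{m_i}-\mathcal F_iC^\top C\mathcal F_i^\top/\bar m\big)^{1/2}
$$

has the law of $\mathcal X_i$. Total variation distances for the original data are therefore at most those for $(Y_1,\ldots,Y_n)$.

**Step 2: the covariance.** In the isotropic setting, take $\beta=1$. Otherwise, choose $\beta\in(1,3/2)$ with

$$
\frac{\beta(\beta+2)}{\beta^2+2}=\frac{\pi^2}8.\tag{S13}
$$

This is possible because the left side equals $1$ at $\beta=1$ and $21/17>\pi^2/8$ at $\beta=3/2$.

Fix $\Gamma_0$ and an orthonormal basis $e_1,\ldots,e_{p-d}$ of $[\Gamma_0]^\perp$. Put $q=\lfloor(p-d)/3\rfloor$. For $T\in[0,3]$, define

$$
\Sigma_T=\frac T{\beta q+p-d-q}\Big(\beta\sum_{j\le q}e_je_j^\top+\sum_{j>q}e_je_j^\top\Big),\qquad a_T=a(\Sigma_T).
$$

Then $\operatorname{tr}\Sigma_T=T$. Also $p\|\Sigma_3\|\to9\beta/(\beta+2)<27/7<4$, so Condition C2 holds for large $p$.

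Let $\gamma$ be the first column of $\Gamma_0$, and let $\mathcal U=\operatorname{span}(\gamma,e_1,\ldots,e_q)$. For a unit vector $v\in\mathcal U$, take an orthogonal matrix $O$ that fixes $\mathcal U^\perp$ pointwise and sends $\gamma$ to $v$. The parameter $(O\Gamma_0,O\Sigma_TO^\top)$ depends only on $v$, because $\Sigma_T$ is scalar on $\operatorname{span}(e_1,\ldots,e_q)$. It has trace $T$ and attenuation factor $a_T$. Let $\psi_v$ be the corresponding density of $Y_i$.

**Step 3: the information.** If $v$ and $v'$ make an angle $t$, then $\psi_{v'}$ is obtained from $\psi_v$ by multiplying $Y_i$ on the left by $e^{tA}$. Here $A=ev^\top-ve^\top$ for a unit vector $e\in\mathcal U$ orthogonal to $v$. By symmetry, the Fisher information $\mathcal J$ along this path may be computed with $v=\gamma$ and $e=e_1$.

Apply Lemma 4.1 with $\xi=\operatorname{vec}\Gamma$, $R=I_d\otimes A$, $\ell=2\kappa/p$, and $\bar m$ in place of $m$. We have $\|R\mu\|=|a_T|$ and $\|R\|_F^2=2d$. Thus

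$$
\mathcal J\lesssim ma_T^2+m^2\|RM-MR\|_F^2+(m/p)^3.\tag{S14}
$$

We claim that $\mathcal J\lesssim\mathcal I(a_T)$. Since $\|M\|\le\ell$, the middle term of (S14) is always $\lesssim(m/p)^2$. This proves the claim when $\nu=2$. It also proves it when $|a_T|>p^{-1/2}$, since then $(m/p)^2\le m/p\le ma_T^2$.

In the remaining case, $d=1$, (S13) holds and $|a_T|\le p^{-1/2}$. The only zero of $g$ in $[0,3]$ is $\pi^2/4$, so (3) gives $T=\pi^2/4+O(p^{-1/2})$. By Proposition 3.1(b) and (S13),

$$
\omega_1-\omega_0=\frac{3\beta}{p(\beta+2)}-\frac T2\cdot\frac{3(\beta^2+2)}{p(\beta+2)^2}+O(p^{-3/2})=O(p^{-3/2}).
$$

Here $\|RM-MR\|_F^2=2(\omega_1-\omega_0)^2$. The middle term of (S14) is therefore $\lesssim m^2/p^3\le(m/p)^3$, and the claim follows.

Let $\bar{\mathcal J}\asymp\mathcal I(a_T)$ be the resulting upper bound on $\mathcal J$. Along the path, the square root of the density moves with speed $\sqrt{\mathcal J}/2$ in $L^2$. Hence

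$$
\int\big(\sqrt{\psi_v}-\sqrt{\psi_{v'}}\big)^2\le t^2\bar{\mathcal J}/4.\tag{S15}
$$

**Step 4: a hypercube.** We use Assouad's method (Tsybakov, 2009, Section 2.7). For $\theta\in\{-1,1\}^q$, put

$$
v_\theta=\sqrt{1-q\epsilon^2}\,\gamma+\epsilon\sum_{j\le q}\theta_je_j,\qquad\epsilon^2=\min\Big\{\frac1{2q},\frac1{\pi^2n\bar{\mathcal J}}\Big\}.
$$

Vectors that differ in one sign make an angle of at most $\pi\epsilon$. By (S15) and subadditivity, the squared Hellinger distance between their $n$-fold product laws is at most $1/4$. Their total variation distance is thus at most $1/2$. Under the uniform prior on $\theta$, any estimator of $\theta_j$ errs with probability at least $1/4$.

Let $\Pi_\theta$ be the true projection matrix and $\widehat\Pi$ any estimate of it. We have $e_j^\top\Pi_\theta\gamma=\epsilon\theta_j\sqrt{1-q\epsilon^2}$, so

$$
\|\widehat\Pi-\Pi_\theta\|_F^2\ge\frac{\epsilon^2}2\sum_{j\le q}1\{\operatorname{sign}(e_j^\top\widehat\Pi\gamma)\ne\theta_j\}.
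$$

For every $T\in[0,3]$, the minimax risk over this family is therefore at least

$$
\frac{q\epsilon^2}8\gtrsim\min\Big\{1,\frac p{n\,\mathcal I(a_T)}\Big\}.\tag{S16}
$$

Finally, $a_T$ is continuous in $T$, with $a_0=1$ and $a_3=\cos\sqrt3+O(p^{-1})<0$. Choosing $T$ with $a_T=\alpha$ completes the proof. ∎

### S2.7 Proof of Corollary 4.1

In each case, we combine Theorem 4.1 with (S16).

If $\rho<\pi/2$, Lemma 2.1 gives $a\ge\cos\rho>0$ throughout the class. Taking $T=0$ in (S16) gives the matching lower bound, so $n_*\asymp p/m$.

If $\rho=\pi/2$, then $a\gtrsim1/p$ throughout the class. For $T_1\le1$, this follows from $a\ge\cos1$. For $1\le T_1\le\pi^2/4$, it follows from (3), because $g(T_1)\ge0$, $g''(T_1)\gtrsim1$ and $T_2\ge1/p$. At $T=\pi^2/4$, equation (3) gives $a_T=O(1/p)$. Hence $n_*\asymp p/\mathcal I(1/p)$, which is the middle column of the table.

If $\rho>\pi/2$, the upper bound follows from $\mathcal I(a)\ge\mathcal I(0)$. By (3), a root $T\in[0,3]$ of $a_T=0$ satisfies $T=\pi^2/4+O(1/p)$. This is below $\rho^2$ for large $p$, so (S16) applies and $n_*\asymp p/\mathcal I(0)=p^{\nu+1}/m^\nu$. ∎
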